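# HOW MANY ENDMEMBERS CAN TWO-MIXTURE PIXELS IDENTIFY? ANY NUMBER IN GENERAL POSITION, FROM THREE BANDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for blind unmixing without pure pixels usually require linearly independent endmembers. Ma, Lin, Li and Chi gave such a guarantee under a two-mixture assumption: every pair of endmembers is mixed in two pixels, one dominated by each member of the pair. We show that this assumption needs neither linear independence nor knowledge of the number $N$ of endmembers. Throughout, no endmember is a mixture of the others, and the remaining pixels are arbitrary mixtures.

In the noiseless case, for every $N\ge4$, the assumption determines the endmembers uniquely among sets with no four coplanar members, and they can be computed in polynomial time. Thus three bands suffice, and we show that two do not. If any five endmembers are affinely independent, dominance can be dropped as well. More generally, pixels that span every $k$-vertex face identify $N\ge 2k$ endmembers when any $2k+1$ or fewer are affinely independent, and $2k+1$ is optimal. For two-mixtures and five-wise independence, we also give a polynomial-time algorithm that tolerates sufficiently small bounded noise. Its error is linear in the noise level and has no explicit dependence on the numbers of endmembers, bands or pixels.

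***Index Terms*—** Spectral unmixing, underdetermined mixtures, identifiability, convex polytopes, noise robustness

## 1. INTRODUCTION

Blind unmixing seeks the spectra of the materials in a scene, called endmembers, from pixels that are convex combinations of them. When every endmember has a pure pixel, the endmembers are the vertices of the convex hull of the data. Their number need not be known, it may exceed the number of bands, and they can be found efficiently and stably [1].

Much of this is lost without pure pixels. The standard approach is Craig's minimum volume enclosing simplex (MVES) [2], which is correct when the abundances are sufficiently scattered [3, 4]. The maximum volume inscribed ellipsoid has the same guarantee, but is computed through facet enumeration [5]. Barbarino, Gillis and Saha [6] proved that volume minimization tolerates noise of size $\epsilon$ under an expanded scattering condition. Their general bound is of order $\sqrt\epsilon$, and it depends on the number of endmembers and on the smallest singular value of the endmember matrix. All these results require the endmembers to form a simplex.

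Other approaches restrict the whole data set. Sparse component analysis [7] allows more sources than bands, but asks every sample to be sparse. Ge and Zou [8] find vertices in polynomial time by intersecting faces that contain data. They treat simplices, and assume that the remaining data are in general position. Abdolali and Gillis [9] allow rank deficiency, provided that true facets contain more data points than the other facets of the data hull.

Our starting point is the result of Ma, Lin, Li and Chi [10] that the MVES is correct when pure pixels are replaced by suitable mixtures of two endmembers. They regard their assumption as an order-two version of the pure-pixel assumption. This suggests the following question:

*Can two-mixture pixels do what pure pixels do? That is, do they determine an unknown and unlimited number of endmembers, efficiently and stably, whatever the other pixels are?*

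We show that they do, provided that small sets of endmembers are affinely independent. Sets of four suffice for exact recovery, and sets of five for recovery under small noise. We also find the optimal independence requirement for noiseless mixtures of any order. The proofs make no use of volume, and instead compare two explanations of the data through the faces of their joint convex hull.

We borrow the idea of intersecting faces from [8], and a final pruning step from [1]. A half-dimension threshold like ours appears in McMullen's uniqueness theorem for stacked triangulations (see [11]), which we do not use.

Our notation is as follows. The Euclidean norm is $\|\cdot\|$, the $i$th unit vector is $e_i$, and $\mathbf 1$ is the all-one vector. Convex, affine and conic hulls are written conv, aff and cone. A $j$-face is a face of dimension $j$, and a polytope counts as a face of itself. Running times refer to rational input.

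## 2. PROBLEM STATEMENT AND BACKGROUND

We observe $L$ pixels in $M$ bands,
$$x_n=As_n+\nu_n\in\mathbb R^M,\qquad n=1,\dots,L,$$
where $A=[a_1,\dots,a_N]$ holds the endmembers and $\nu_n$ is noise. Our standing assumptions are:

- i) $s_n\ge0$ and $\mathbf 1^Ts_n=1$ for all $n$;
- ii) no endmember is a convex combination of the others.

Hence $P=\operatorname{conv}\{a_1,\dots,a_N\}$ has the endmembers as its vertices. The task is to recover $P$ from $X=\{x_1,\dots,x_L\}$, with $N$ unknown. We do not ask for the abundances, which are in general not unique when $N>M+1$.

**Assumption 1 (two-mixture assumption [10])** For all $i\ne j$, some pixel has abundance vector $\alpha_{ij}e_i+(1-\alpha_{ij})e_j$ with $\frac12<\alpha_{ij}\le1$.

**Fact 1 ([10], Claim 1)** *Suppose that there is no noise, $A$ has full column rank, $N$ is known, and Assumption 1 holds. If $N\ge4$, or if $N=3$ and all $\alpha_{ij}>\frac23$, then $P$ is the unique MVES of $X$.*

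We will use geometric conditions that make sense for any polytope.

**Definition 1** Let $Q\supseteq X$ be a polytope.

- $Q$ is *straddled* if each of its edges contains two pixels lying strictly on opposite sides of the midpoint of that edge.
- $Q$ is *$k$-flush* if each of its $(k-1)$-faces contains $k$ affinely independent pixels.
- $Q$ is *$r$-independent* if every set of at most $r$ of its vertices is affinely independent.

Without noise, Assumption 1 makes $P$ straddled, and every straddled polytope is 2-flush. The pure-pixel assumption says that $P$ is 1-flush. Endmembers in general position are $r$-independent as soon as $M\ge r-1$, however large $N$ is.

We use the following standard facts about polytopes [12].

- (F1) Every vertex lies in a $j$-face, for each $j$ up to the dimension of the polytope.
- (F2) Any two $j$-faces are joined by a chain of $j$-faces in which consecutive members share a $(j-1)$-face.
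- (F3) Modulo the affine hull of a proper $j$-face $G$, the polytope generates a pointed cone. Its extreme rays correspond to the $(j+1)$-faces containing $G$.
- (F4) Every three-dimensional polytope has a 2-face with at most five vertices, by Euler's formula.

## 3. THE MAIN RESULTS

Our first result removes the rank assumption from the case $N\ge4$ of Fact 1.

**Theorem 1** *Assume that there is no noise and $N\ge4$. Suppose that $P$ is 4-independent and straddled; the latter holds under Assumption 1. Then $P$ is the only 4-independent straddled polytope, with any number of vertices. It can be computed from $X$ in polynomial time.*

One more degree of independence removes every requirement on pixel purity, and does so for mixtures of any order.

**Theorem 2** *Assume that there is no noise, $k\ge2$ and $N\ge2k$. Suppose that $P$ is $(2k+1)$-independent and $k$-flush. Then every other $k$-flush polytope is contained in $P$ and has more than $N$ vertices. Given $X$ and $k$, the polytope $P$ can be computed in time $L^{O(k^2)}$ times a polynomial in the input size.*

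For endmembers in general position, Theorem 1 needs three bands and Theorem 2 needs $2k$. Neither number can be lowered.

**Proposition 1**

1. *For every $\alpha\in(\frac12,1)$, two different quadrilaterals in $\mathbb R^2$ generate the same noiseless data and both satisfy Assumption 1 with all $\alpha_{ij}=\alpha$.*
2. *For every $k\ge2$, two different $2k$-independent polytopes in $\mathbb R^{2k-1}$, with equally many vertices, are $k$-flush for the same data.*

For the noisy case we use Assumption 1 with dominance replaced by a separation.

**Assumption 2** There is $\delta\in(0,1]$ such that, for all $i\neq j$, two pixels have abundance vectors $\alpha e_i+(1-\alpha)e_j$ and $\alpha'e_i+(1-\alpha')e_j$ with $\alpha-\alpha'\ge\delta$. The coefficients may depend on $i$ and $j$.

Scale the data so that $\|a_i\|\le1$ for all $i$, and write $\bar x=(x,1)/\sqrt2$ for $x\in\mathbb R^M$.

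**Theorem 3** *There is an absolute constant $C$ with the following property. Let $N\ge5$, let Assumption 2 hold, and let $\sigma,\omega>0$ be such that*

- *any five of $\bar a_1,\dots,\bar a_N$ form a matrix whose fifth singular value is at least $\sigma$;*
- *each endmember is at distance at least $\omega$ from the convex hull of the others.*

*Suppose that $\|\nu_n\|\le\epsilon\le\delta^3\sigma^{11}\omega^2/C$ for all $n$. Then a polynomial-time algorithm, given $X,\epsilon,\delta,\sigma,\omega$, returns exactly $N$ points which, suitably ordered, satisfy*
$$\max_i\|\hat a_i-a_i\|\le\frac{C\epsilon}{\delta^3\sigma^{11}\omega}.$$

Three consequences deserve mention. First, Theorems 1 and 2 need pixels only on actual faces of $P$. In three bands there are at most $3N-6$ edges, so $6N-12$ two-mixture pixels suffice, in place of the $N(N-1)$ in [10].

Second, Theorems 2 and 3 reach beyond the scattering condition even when $A$ has full column rank. They allow an endmember whose abundance is arbitrarily small in every pixel. The condition of [3, 4] fails once that abundance stays below $1/(N-1)$. On the other hand, that condition does not require low-order mixtures, so neither hypothesis contains the other.

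Third, $N$ and $M$ affect the bound in Theorem 3 only through $\sigma$ and $\omega$. For example, unit vectors with $|a_i^Ta_j|\le1/8$ admit $\sigma=1/2$ and $\omega=7/8$, and there can be exponentially many such vectors in terms of $M$.

## 4. PROOF OF THE MAIN RESULTS

### 4.1. Identifiability in Theorem 2

Our first step compares two explanations of the same data.

**Lemma 1** *Let $P$ and $Q$ be $k$-flush, and let $F$ be a face of $R=\operatorname{conv}(P\cup Q)$ with $\dim F\ge2k-2$. Then $P\cap F$ and $Q\cap F$ are faces of $P$ and $Q$, and both have affine hull $\operatorname{aff}F$.*

*Proof.* The two sets are faces, possibly empty, and $F$ is the convex hull of their union. Hence
$$\dim F\le\dim(P\cap F)+\dim(Q\cap F)+1,$$
so one of them has dimension at least $k-1$. By (F1), a face of that dimension or higher in a $k$-flush polytope is affinely spanned by its pixels. Both faces contain the same pixels, namely $X\cap F$. Therefore both have dimension at least $k-1$, and both have affine hull $\operatorname{aff}(X\cap F)$. This common hull must be $\operatorname{aff}F$. ∎

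Let $P$ be as in Theorem 2. It has dimension at least $2k-1$, and its faces of dimension at most $2k-1$ are simplices. Let $Q$ be $k$-flush, and let $F$ be a $(2k-1)$-face of $R=\operatorname{conv}(P\cup Q)$.

By Lemma 1, $P\cap F$ is a $(2k-1)$-simplex, and each facet of $F$ contains a facet of this simplex. Within $\operatorname{aff}F$, the polytope $F$ is thus the intersection of some of the $2k$ halfspaces that define the simplex. Since $F$ is bounded, all of them are needed, so $F=P\cap F$. By (F1), every vertex of $R$ lies in $P$. Hence $Q\subseteq P$.

Next we count the vertices of $Q$. A point in a $(k-1)$-face of $P$ has a unique abundance vector. Let $S\subset\mathbb R^N$ collect these vectors for the vertices of $Q$ that lie in such faces. Let $G$ be a $(k-1)$-face of $P$, with index set $I$. Then $Q\cap G$ is a face of $Q$ containing $k$ affinely independent pixels, so a subset of $S$ spans $\operatorname{span}\{e_i:i\in I\}$. Consequently $S$ spans $\mathbb R^N$, and $Q$ has at least $N$ vertices.

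If $Q$ has exactly $N$ vertices, then $S$ is a basis, and the subspaces spanned by its subsets are closed under intersection. Each $a_i$ lies in a $(2k-2)$-face, which is a simplex. Hence $\{i\}=I\cap I'$ for the index sets of two $(k-1)$-faces. It follows that $e_i\in S$ for all $i$, and $Q=P$. ∎

### 4.2. Identifiability in Theorem 1

The preceding argument fails for $k=2$ in three bands, where $P$ is its own 3-face and need not be a simplex. We replace it by a planar lemma and Euler's formula.

**Lemma 2** *Let $T,T'$ be triangles in a plane. Suppose that on every edge of either triangle, all points sufficiently near the midpoint belong to the other triangle. Then $T=T'$ in each of the following cases:*

- *(a) an edge of $T$ is collinear with an edge of $T'$;*
- *(b) $\operatorname{conv}(T\cup T')$ has at most five vertices.*

*Proof.* (a) Call the collinear edges bases and the others legs. Since $T'$ contains the leg midpoints of $T$, the triangles lie on the same side of the base line. Let $\ell,\ell'$ be the base lengths and $h,h'$ the heights.

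The leg midpoints of $T$ are $\ell/2$ apart at height $h/2$, where $T'$ has width $\ell'(1-h/(2h'))$. This and the symmetric statement give
$$\frac{\ell}{\ell'}+\frac h{h'}\le2,\qquad\frac{\ell'}{\ell}+\frac{h'}h\le2.$$
Adding them forces $\ell=\ell'$ and $h=h'$, and then the triangles have the same leg midpoints. Two legs through a common midpoint must be collinear, since otherwise the leg of $T$ would leave $T'$ at that point. Hence $T=T'$.

(b) By (a), it suffices to rule out that no two edges are collinear. Assume this, and put $F=\operatorname{conv}(T\cup T')$. If adjacent vertices of $F$ belonged to one triangle, the other triangle would meet their supporting line in a segment, giving collinear edges. So the vertices of $F$ alternate between $T$ and $T'$, and $F$ is a quadrilateral.

Take its diagonals as the axes of affine coordinates $(z_1,z_2)$. After scaling and orienting the axes,
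$$T=\operatorname{conv}\{(-\lambda,0),(1,0),(p,q)\},\qquad T'=\operatorname{conv}\{(0,-\mu),(0,1),(p',q')\},$$
with $\lambda,\mu,q,p'>0$. Since $T'\subset\{z_1\ge0\}$, the hypothesis on the edge from $(-\lambda,0)$ to $(p,q)$ gives $p>\lambda$. Likewise $q'>\mu$.

The triangle $T'$ satisfies $(q'+\mu)z_1\le p'(z_2+\mu)$ and contains the midpoint $((1-\lambda)/2,0)$. Therefore
$$(q'+\mu)(1-\lambda)\le2p'\mu .$$
If $\lambda<1$, this gives $p'>1-\lambda$, and the same inequality is trivial if $\lambda\geq1$. Likewise $q>1-\mu$. Adding the four inequalities yields $p+q+p'+q'>2$. This is impossible, because $F\subset\{z_1+z_2\le1\}$. ∎

Now let $P$ and $Q$ be 4-independent and straddled. Their joint hull $R$ has dimension at least three. For each 2-face $F$ of $R$, Lemma 1 and 4-independence show that $P\cap F$ and $Q\cap F$ are triangles. They satisfy the hypothesis of Lemma 2, because the two pixels on any of their edges belong to both.

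Call $F$ *common* if the two triangles coincide, in which case they equal $F$. Applying (F4) to a 3-face of $R$, and then Lemma 2(b), we find a common 2-face. If $F$ is common and $F'$ shares an edge with it, that edge is an edge of both triangles in $F'$. So $F'$ is common by Lemma 2(a). By (F2), every 2-face is common. Hence $R\subseteq P\cap Q$, and $Q=P$. ∎

### 4.3. The algorithm for Theorems 1 and 2

In both theorems, $P$ is $k$-flush and $2k$-independent, with $N\geq 2k$. For Theorem 1 we take $k=2$. In particular, the $(2k-2)$-faces of $P$ are simplices.

Call the affine hull of a $(k-1)$-face of $\operatorname{conv}X$ a *pixel flat*. There are at most $L^k$ pixel flats, and they can be listed by linear programming. They include the affine hulls of all $(k-1)$-faces of $P$. Let $V$ be the set of points that are the sole intersection point of two pixel flats. Then $|V|\le L^{2k}$. Since each endmember lies in a $(2k-2)$-face, $V$ contains all endmembers.

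**Lemma 3** *If a pixel flat $H$ contains a $(k-2)$-face $G$ of $P$, then $H$ is the affine hull of a $(k-1)$-face of $P$ containing $G$.*

*Proof.* Choose an affine function that is zero on $H$ and positive on $X\setminus H$. It induces a linear function on the cone in (F3). Each $(k-1)$-face containing $G$ has a pixel outside $\operatorname{aff}G$, so pixels generate the cone and the function is nonnegative on it. The function vanishes at a nonzero point of the cone, given by a pixel in $H\setminus\operatorname{aff}G$. It therefore vanishes on an extreme ray. The pixels of the corresponding face lie in $H$ and span it. ∎

For each *seed* $Z\subseteq V$ with $|Z|=2k-1$, start with the family $\mathcal F$ of all $k$-subsets of $Z$. Apply the following rule until nothing changes.

> Let $J,J'$ be disjoint $(k-1)$-sets, each contained in a member of $\mathcal F$, and let $v\in V\setminus\operatorname{aff}(J\cup J')$. If $\operatorname{aff}(J\cup\{v\})$ and $\operatorname{aff}(J'\cup\{v\})$ are pixel flats, add $J\cup\{v\}$ and $J'\cup\{v\}$ to $\mathcal F$.

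Let $Q_Z$ be the convex hull of the points that occur in $\mathcal F$. We claim that $Q_Z=P$ when $Z$ is the vertex set of a $(2k-2)$-face of $P$.

First, by induction, every member of $\mathcal F$ is the vertex set of a $(k-1)$-face of $P$. Indeed, by Lemma 3, the two flats in the rule come from faces with vertex sets $J\cup\{a\}$ and $J'\cup\{a'\}$. Neither $a$ nor $a'$ lies in $J\cup J'$, because $v\notin\operatorname{aff}(J\cup J')$. By $2k$-independence, the flats meet only if $a=a'$, and then only at that point. Hence $v=a=a'$.

Second, suppose that all $k$-subsets of the vertices of some $(2k-2)$-face are in $\mathcal F$. An adjacent $(2k-2)$-face shares $2k-2$ of these vertices and has one more vertex $a$. Apply the rule with $v=a$ to every splitting of the shared vertices into $J$ and $J'$. This adds all remaining $k$-subsets of the adjacent face. By (F1) and (F2), every endmember is reached, which proves the claim.

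For Theorem 1, return a $Q_Z$ that is 4-independent and straddled. For Theorem 2, return a $k$-flush $Q_Z$ with the fewest vertices. These properties are checked by enumerating subsets of at most $2k$ points and solving linear programs. By Sections 4.1 and 4.2, the output is $P$. There are $L^{O(k^2)}$ seeds and steps. ∎

### 4.4. Proof of Theorem 3

With noise, we test each candidate vertex separately, so that errors do not accumulate. Note that $\sigma\le1$, and put
$$\theta=\frac\sigma6,\qquad\eta=\frac{16\epsilon}{\delta\sigma},\qquad\Delta=\frac{7200\,\eta}{\delta^2\theta^{10}}.$$
For large enough $C$, the noise bound gives $\Delta\le\omega^2/60$. In particular $\Delta<1$, since $\omega\le2$. The algorithm has three steps.

1. **Candidates.** For each ordered quadruple of pixels $(p,q,p',q')$, minimize the distance between $p+t(p-q)$ and $p'+t'(p'-q')$ over $t,t'\in[0,1/\delta-1]$. The first of the two resulting points is a candidate.
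2. **Test.** Call a pixel $x$ *hidden* from a candidate $v$ if $\|x'-v-\rho(x-v)\|\le\eta$ for some pixel $x'$ and some $\rho\in[0,1-\delta]$. Accept $v$ if every pixel is within $2\eta/\delta$ of
$$\mathcal C_v=v+\operatorname{cone}\{x-v:x\text{ is hidden from }v\}.$$
Let $W$ be the set of accepted candidates.
3. **Pruning.** Put $r=12\Delta/\omega$. Keep $v\in W$ if it is farther than $2\Delta$ from $\operatorname{conv}\{u\in W:\|u-v\|>r\}$. Return a maximal set of kept points whose pairwise distances exceed $\omega/2$.

These steps require polynomially many convex quadratic programs.

**Lemma 4** *Every endmember is within $\eta$ of a point of $W$.*

*Proof.* Fix distinct $i,j,l$. In Step 1, use the pixels of Assumption 2 for the pairs $(i,j)$ and $(i,l)$, with $p,p'$ the ones richer in $a_i$. Without noise, the two moving points have the forms $a_i+\xi(a_j-a_i)$ and $a_i+\xi'(a_l-a_i)$. Both can reach $a_i$, because $(1-\alpha)/(\alpha-\alpha')\le1/\delta-1$.

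Noise displaces each moving point by at most $2\epsilon/\delta$. At the minimizer we therefore have
$$\sqrt2\,\sigma|\xi|\le\|\xi(a_j-a_i)-\xi'(a_l-a_i)\|\le8\epsilon/\delta .$$
The candidate $v$ satisfies $\|v-a_i\|\le2|\xi|+2\epsilon/\delta\le14\epsilon/(\delta\sigma)$. Hence $\|v-a_i\|+2\epsilon\le\eta$.

For each $j\ne i$, let $x^{(j)}$ be the pixel with coefficient $\alpha'$ for the pair $(i,j)$, and put $\lambda_j=1-\alpha'\ge\delta$. This pixel is hidden from $v$ by its partner, with $\rho=(1-\alpha)/(1-\alpha')\le1-\delta$. Any pixel $x$, with abundance vector $s$, satisfies
$$\Big\|x-v-\sum_{j\ne i}\frac{s_j}{\lambda_j}\,(x^{(j)}-v)\Big\|\le\Big(1+\frac1\delta\Big)\big(\epsilon+\|v-a_i\|\big)\le\frac{2\eta}\delta .$$
Thus $v$ is accepted. ∎

It remains to show that points far from $P$ are rejected. We will find an edge of $P$ that lies on its outline as seen from such a point, with a margin independent of $N$ and $M$. The next lemma finds one endpoint of that edge at a time.

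**Lemma 5** *Let $y_1,\dots,y_n$, $n\ge4$, be vectors of norm at most one in a Euclidean space, any four of which have fourth singular value at least $\sigma$. Let $z\ne0$, and let $w\perp z$ satisfy $\|w\|\le1$ and $w^Ty_l\ge\gamma>0$ for all $l$. Then there are an index $i$ and a vector $m\perp z$ with $\|m\|\le1$ such that*
$$\operatorname{dist}(y_i,\operatorname{span}z)\ge\theta,\qquad m^Ty_i=0,\qquad m^Ty_l\ge\theta^4\gamma/4\quad(l\ne i).$$

*Proof.* Let $b_l$ be the projection of $y_l$ onto $z^\perp$. It is nonzero because $w^Tb_l>0$. Put $u_l=b_l/\|b_l\|$. Define the *size* of $\{l\}$ as $\|b_l\|$, and that of $\{l,l'\}$ as $\|u_l-u_{l'}\|$. In both cases the size equals $\|\sum c_lb_l\|$, for a vector $c$ supported on the set and with entries of modulus at least one there. We claim:

$(*)$ Of any two sets of size less than $4\theta$, one contains the other.

Otherwise their coefficient vectors satisfy $\|\lambda c+\lambda'c'\|\ge1$ whenever $\lambda^2+\lambda'^2=1$. Choose such $\lambda,\lambda'$ so that $y=\sum(\lambda c_l+\lambda'c'_l)y_l$ is orthogonal to $z$. At most four indices occur, so $\|y\|\ge\sigma$. But $y$ equals its own projection onto $z^\perp$, so $\|y\|<4\sqrt2\,\theta<\sigma$. This proves $(*)$.

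Let $E$ be the union of the sets of size less than $\theta$. By $(*)$, $E$ is empty, a singleton, or a pair of size less than $\theta$. We construct $w'\perp z$ such that
$$\|w'\|\le1/\theta,\qquad w'^Tu_l\ge\tfrac\theta2\,w^Tu_l\ \text{ for all }l,\tag{1}$$
and such that $\min_lw'^Tu_l$ is attained outside $E$.

If $E$ is empty, take $w'=w$. Otherwise fix $p\in E$. By $(*)$, some pair $\{p,q\}$ has size at least $4\theta$. The unit vector $d$ in the direction $u_p-u_q$ satisfies $d^Tu_q\le-2\theta$ and $d^Tu_p\ge2\theta$. Hence $d^Tu_l\ge\theta$ for all $l\in E$.

Let $t$ be the largest number with $(w+td)^Tu_l\ge0$ for all $l$. Then $0<t\le1/(2\theta)$. Equality holds at some index $l_0$, which therefore has $w^Tu_{l_0}\le t$. Set
$$w'=\tfrac\theta2\,w+\big(1-\tfrac\theta2\big)(w+td).$$
This vector satisfies (1). Moreover $w'^Tu_{l_0}\le\theta t/2$, whereas $w'^Tu_l>(1-\theta/2)\theta t>\theta t/2$ for $l\in E$. So $w'$ is as required.

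Let $i\notin E$ minimize $w'^Tu_i$, and put $m=\theta\,(w'-(w'^Tu_i)u_i)$. Then $\|m\|\le1$, $m^Ty_i=0$ and $\|b_i\|\ge\theta$. For $l\ne i$ we have $u_i^Tu_l\le1-\theta^2/2$ and $0<w'^Tu_i\le w'^Tu_l$. Therefore
$$m^Tu_l\ge\tfrac{\theta^3}2\,w'^Tu_l\ge\tfrac{\theta^4}4\,w^Tu_l .$$
Multiplying by $\|b_l\|$ finishes the proof. ∎

**Lemma 6** *Let $D=\operatorname{dist}(v,P)>0$ and $\tau=\theta^{10}\min\{D,1\}/160$. There are indices $i\ne j$ and 1-Lipschitz affine functions $f,g$ such that*
$$f(v)=g(v)=0,\qquad f(a_i)=f(a_j)=0,\qquad|g-\tau|\le f\ \text{ on }P.$$

*Proof.* Let $d$ be the unit vector from $v$ toward its nearest point in $P$. Then $d^T(a_l-v)\ge D$ for all $l$, and $|d^Tv|\le1+D$. So $w=(d,-d^Tv)/(2+D)$ has norm at most one, is orthogonal to $\bar v$, and satisfies $w^T\bar a_l\ge\min\{D,1\}/5$.

Apply Lemma 5 to the vectors $\bar a_l$ with $z=\bar v$, obtaining an index $i$ and a vector $m_1$. Project $\bar v$ and the $\bar a_l$, $l\ne i$, onto $\bar a_i^\perp$. The projection of $\bar v$ is nonzero. By the hypothesis on five endmembers, any four of the projected $\bar a_l$ have fourth singular value at least $\sigma$.

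Apply Lemma 5 again within $\bar a_i^\perp$, with $z$ the projection of $\bar v$ and $w=m_1$. We obtain an index $j$ and a vector $m$ of norm at most one, orthogonal to $\bar v,\bar a_i,\bar a_j$, with
$$m^T\bar a_l\ge\theta^8\min\{D,1\}/80=2\tau/\theta^2\qquad(l\ne i,j).$$

The two applications also show that $\bar a_i$ is at least $\theta$ from $\operatorname{span}\bar v$, and that $\bar a_j$ is at least $\theta$ from $\operatorname{span}\{\bar v,\bar a_i\}$. Gram–Schmidt orthogonalization thus gives $h\perp\bar v$ with $h^T\bar a_i=h^T\bar a_j=1$ and
$$\|h\|\le\frac1\theta+\frac{1+1/\theta}\theta\le\frac4{3\theta^2}.$$
Take $f(x)=m^T\bar x$ and $g(x)=\tau h^T\bar x$, both of which are 1-Lipschitz. For $l\ne i,j$ we have $|g(a_l)-\tau|\le2\tau/\theta^2\le f(a_l)$. Both $g-\tau$ and $f$ vanish at $a_i$ and $a_j$. Convexity extends the inequality to $P$. ∎

**Lemma 7** *Every point of $W$ is within $\Delta$ of $P$.*

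*Proof.* Let $v\in W\setminus P$, and apply Lemma 6. Since $\Delta<1$, it suffices to prove $\tau\le45\eta/\delta^2$. We may assume $\eta\le\delta\tau/14$, as otherwise this is immediate.

Because $2\epsilon\le\eta$, every pixel $x$ satisfies
$$|g(x)-\tau|\le f(x)+\eta.\tag2$$
Let $x$ be hidden from $v$, with $x'$ and $\rho$ as in Step 2. The function $f+g$ is 2-Lipschitz and vanishes at $v$, so (2) at $x'$ gives
$$\rho\,(f+g)(x)\ge\tau-3\eta>0.$$
Hence $(f+g)(x)\ge(1+\delta)(\tau-3\eta)$. Also, (2) at $x$ gives $(f-g)(x)\ge-\tau-\eta$. Adding these two inequalities, we obtain
$$f(x)\ge\tfrac12(\delta\tau-7\eta)\ge\delta\tau/4 .$$
Using (2) once more, $g(x)\le f(x)+2\tau\le9f(x)/\delta$.

The affine function $\psi=\frac\delta9g-f$ is therefore nonpositive at every hidden pixel. It vanishes at $v$, so it is nonpositive on $\mathcal C_v$. But $\psi=\delta\tau/9$ on the segment $[a_i,a_j]$. Some pixel is within $\epsilon$ of that segment, and it is within $2\eta/\delta$ of $\mathcal C_v$. As $\psi$ is 2-Lipschitz,
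$$\delta\tau/9\le2(\epsilon+2\eta/\delta)\le5\eta/\delta,$$
which is the required bound. ∎

Lemmas 4 and 7 turn $W$ into a noisy pure-pixel data set, and the last step follows [1]. Choose $v_i\in W$ within $\Delta$ of $a_i$ for each $i$.

Suppose $v\in W$ is farther than $r+\Delta$ from every endmember. Then it is farther than $r$ from every $v_i$, and it lies within $2\Delta$ of $\operatorname{conv}\{v_1,\dots,v_N\}$. So it is discarded.

Conversely, each $v_i$ is kept. Choose a unit vector $d$ with $d^T(a_i-a_l)\ge\omega$ for all $l\ne i$. Let $u\in W$ satisfy $\|u-v_i\|>r$, and let $As\in P$ be within $\Delta$ of $u$, where $s$ is an abundance vector. Then
$$2(1-s_i)\ge\|As-a_i\|>r-2\Delta\ge8\Delta/\omega .$$
Hence $d^T(v_i-u)\ge\omega(1-s_i)-2\Delta>2\Delta$ for all such $u$, as needed.

Thus every kept point is within $r+\Delta\le14\Delta/\omega<\omega/4$ of an endmember, and every endmember has such a point. Endmembers are at least $\omega$ apart, so Step 3 returns exactly one point for each. The error $14\Delta/\omega$ has the form stated in Theorem 3. ∎

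## 5. EXAMPLES

In this section we construct the examples in Proposition 1.

**Two bands.** Use barycentric coordinates $(z_1,z_2,z_3)$ on a triangle, and put $t=(1-\alpha)/2$. Let $P$ be the part with $z_1\le1-t$, and $Q$ the part with $z_2\le1-t$. As data, take all points $\alpha a+(1-\alpha)a'$, where $a,a'$ are distinct vertices of the same quadrilateral. The points coming from $P$ have $z_2\le\alpha+t=1-t$, so they lie in $Q$. By symmetry, those coming from $Q$ lie in $P$. This proves part 1.

**$2k-1$ bands.** Work in the hyperplane $\mathbf 1^Tz=0$ of $\mathbb R^{2k}$, and put $u_i=e_i-\mathbf 1/(2k)$. For each $k$-set $I\subset\{1,\dots,2k\}$, define
$$f_I(z)=\sum_{i\in I}z_i-\sum_{i\notin I}z_i,\qquad c_I=\frac1k\sum_{i\in I}u_i=-\frac1k\sum_{i\notin I}u_i .$$
All the points $\pm u_i$ satisfy $f_I\le1$. Those on $H_I=\{f_I=1\}$ are the $u_i$ with $i\in I$ and the $-u_i$ with $i\notin I$. Also $f_J(c_I)<1$ for $J\ne I$.

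For each $I$, choose a basis $b_1,\dots,b_{k-1}$ of the zero-sum vectors supported on $I$, and a basis $b'_1,\dots,b'_{k-1}$ of those supported on its complement. Put $b=\frac1k\sum b_j$ and $b'=\frac1k\sum b'_j$. For small $t>0$, define
$$p_{I,j}=c_I+t(b+b'_j),\qquad q_{I,j}=c_I+t(b_j+b'),\qquad j=1,\dots,k-1.$$
Let $P$ be the convex hull of all $u_i$ and $p_{I,j}$, and $Q$ that of all $-u_i$ and $q_{I,j}$. Both satisfy every inequality $f_I\le1$. The facets $P\cap H_I$ and $Q\cap H_I$ are simplices with $2k-1$ vertices. Hence all the listed points are vertices, and each polytope has $2k+(k-1)\binom{2k}k$ of them.

For any fixed zero-sum vector $z$ supported on $I$,
$$c_I+t(z+b')=\frac1k\sum_jp_{I,j}+\frac1k\Big(c_I+t\big(kz-(k-1)b\big)\Big).$$
For small $t$, the bracketed point is in the relative interior of $\operatorname{conv}\{u_i:i\in I\}$. So the left side is in the relative interior of $P\cap H_I$. Taking $z=b_j$ and $z=0$, we see that this relative interior contains every $q_{I,j}$ and meets $\operatorname{conv}\{-u_i:i\notin I\}$. The symmetric statements hold for $Q\cap H_I$. In particular, $P\ne Q$.

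These properties survive small movements of $p_{I,j}$ and $q_{I,j}$ within $H_I$. Place the $p_{I,j}$ one at a time, avoiding all hyperplanes spanned by the $u_i$ and the points already placed. This is possible because $H_I$ contains at most $2k-2$ of those points, so it is not one of these hyperplanes. Do the same for $Q$. Both polytopes are then $2k$-independent.

Any $k$ vertices of $Q$ either include some $q_{I,j}$ or equal $\{-u_i:i\notin I\}$ for some $I$. In both cases their simplex meets the relative interior of a facet $P\cap H_I$. Near such a point, $P$ coincides with the halfspace $f_I\le1$, which contains $Q$. The simplex therefore contains $k$ affinely independent points of $P\cap Q$. The same holds for any $k$ vertices of $P$. Taking all these points as data makes both polytopes $k$-flush, which proves part 2. ∎

For $k=2$, this gives two different sets of ten endmembers in three bands that satisfy Assumption 2 for the same data. Hence dominance cannot be dropped from Theorem 1, and five cannot be replaced by four in Theorem 3.

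## 6. CONCLUSIONS AND DISCUSSIONS

We have shown that the two-mixture assumption of [10] identifies any number $N\geq4$ of endmembers from noiseless data, in polynomial time, among sets with no four coplanar members. With five-wise independence, dominance is unnecessary and recovery is stable under small noise. For noiseless mixtures of order $k$, the optimal requirement is $(2k+1)$-wise independence.

The constant and exponents in Theorem 3 are large and have not been optimized, and our algorithms are designed to establish polynomial complexity rather than practical speed. We have not proved noise bounds for the three-band setting of Theorem 1 or for $k\ge3$. These remain open.
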